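# Geodesic slice sampling with long windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the worst-case mixing time of the geodesic slice sampler on a compact Riemannian manifold behaves when its window length $w$ tends to infinity. The known bound is of order $w$. For every bounded, lower semicontinuous target density we prove uniform ergodicity with a rate that does not depend on $w$. The mixing time is $O(\log w)$ in general, bounded on homogeneous spaces, and $O(\log\log\log w)$ on surfaces. The triple logarithm is sharp: it is attained by the uniform distribution on a disc in a sphere whose metric is arbitrarily close to the round one.

## 1 Introduction

Most Markov chain Monte Carlo methods have a length scale that must be fixed before much is known about the target. In slice sampling with stepping-out and shrinkage (Neal, 2003), this is the length $w$ of the initial window. An oversized window is usually considered harmless, because shrinkage soon cuts it down. On a compact manifold this reasoning breaks down. A long geodesic keeps returning to the slice, so shrinkage may stop while the window is still very long. The next state then depends on the long-time behaviour of the geodesic flow.

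Let $K_w$ be the kernel of the geodesic slice sampler of Durmus et al. (2023), and let the target $\pi_p$ have a bounded, lower semicontinuous density $p$. Hasenpflug (2025) proved an estimate of the form
$$\sup_x d_{\rm tv}\big(K_w^n(x,\cdot),\pi_p\big)\le C\varrho^n,\qquad n\in\mathbb N, \tag{1}$$
with $C=1$ and an explicit $\varrho<1$. On a compact manifold that estimate is best for a window of about twice the diameter of the support, and $1-\varrho$ is of order $1/w$ for longer windows. Hence the mixing time $t_{\rm mix}(w)$, the first $n$ for which the left side of (1) is at most $1/4$, is $O(w)$. As stressed there, this describes an upper bound only.

We ask whether a long window really slows the sampler down, and by how much. We show that $\varrho$ can always be chosen independently of large $w$, at the following cost in the prefactor.

| Manifold | Prefactor in (1) | $t_{\rm mix}(w)$ |
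|---|---|---|
| homogeneous | $O(1)$ | $O(1)$ |
| any surface | $O(\log\log w)$ | $O(\log\log\log w)$ |
| arbitrary | $O(w)$ | $O(\log w)$ |

The first line covers spheres, Stiefel manifolds and Grassmann manifolds. The mixing time in the second line cannot be improved. We construct a nearly round sphere with a point $o$ on the boundary of the support such that a chain within distance $\delta$ of $o$ typically lands within distance $\delta^{1/24}$ of $o$. Shrinkage makes about $\log w$ proposals before it reaches unit scale, which suffices for this effect as long as $\delta$ exceeds a negative power of $\log w$. Escaping from there takes of order $\log\log\log w$ steps. In dimension at least three the same lower bound holds, but we do not determine the exact order.

Earlier work does not cover this regime. Habeck et al. (2023) and Schär and Stier (2024) treat the round sphere with a window of one great circle. Jiang (2026) bounds the mixing time of a geodesic Metropolis algorithm with short steps from a warm start. In Euclidean space, Łatuszyński and Rudolf (2024) and Power et al. (2024) analyse stepping-out and shrinkage for slices consisting of at most two intervals. Campbell (2026) determines the cost per iteration as a function of $w$ when every slice is an interval, in which case the kernel with unlimited stepping-out does not depend on $w$.

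Several of our tools are borrowed. The minorisation (4) is the one behind Hasenpflug's theorem. Writing slice samplers through projections and comparing them with Metropolis algorithms goes back to Rudolf and Ullrich (2013, 2018). Norm bounds are converted into entropy bounds by a standard duality, see Carlen and Cordero-Erausquin (2009). For the example we interpolate a return map by a Hamiltonian flow and apply the twist theorem of Moser (1962). These techniques are known from convex billiards (Lazutkin, 1973; Marvizi and Melrose, 1982) and parabolic fixed points (Aharonov and Elias, 1990).

Section 2 fixes the setting. Section 3 states, proves and discusses the two theorems. The lemmas they use are proved in the appendix.

## 2 Notation and manifold setting

**Basic notation.** We write $|\mathsf A|$ for the Lebesgue measure of $\mathsf A\subseteq\mathbb R$ and $B_r(x)$ for open metric balls. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the manifold, the target and the hyperparameter $m$ below, but never on $w$, the number of steps or the starting point. We write $f\asymp g$ for $cg\le f\le Cg$.

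**Manifold setting.** Let $\mathsf M$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge2$ and diameter $D$. Put $r_0:=\mathrm{inj}(\mathsf M)/2$. We call $\mathsf M$ homogeneous if its isometry group acts transitively.

Let $\nu$ be the Riemannian measure, normalised to have mass one. Norms and inner products of functions on $\mathsf M$ refer to $\nu$ unless indicated otherwise, and functions on a subset are extended by zero. For a probability measure $\eta$ on an open set $\mathsf W\subseteq\mathsf M$, let $H(\eta)\in[0,\infty]$ be its relative entropy with respect to $\nu$. It is convex in $\eta$, and
$$H(\eta)=\sup_{\psi\text{ bounded}}\Big(\int\psi\,d\eta-\log\int_{\mathsf W}e^\psi\,d\nu\Big). \tag{2}$$

Let $\sigma^{(x)}$ be the uniform distribution on the unit tangent sphere $U_x\mathsf M$, and let $\gamma_z$ be the geodesic with initial condition $z=(x,v)\in U\mathsf M$. The geodesic flow $\Phi_\theta$ preserves the Liouville measure $\mu(dz):=\nu(dx)\sigma^{(x)}(dv)$. We need three facts.

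1. **Geodesic averages.** For $u>0$ set
$$A_uf(z):=\frac1u\int_0^uf(\gamma_z(\theta))\,d\theta,\qquad P_uf(x):=\int\!\!\int_{-u}^uf(\gamma_{(x,v)}(\theta))\,\frac{u-|\theta|}{u^2}\,d\theta\,\sigma^{(x)}(dv).$$
Then $P_u$ is a Markov kernel, and for $k\in\mathbb N$
$$\langle f,P_ug\rangle=\int A_uf\,A_ug\,d\mu,\qquad A_{ku}f=\frac1k\sum_{i=0}^{k-1}(A_uf)\circ\Phi_{iu}. \tag{3}$$
In particular $0\le P_{ku}\le P_u$ as quadratic forms on $L^2(\nu)$.

2. **Steps of the size of the diameter.** The map $(\theta,v)\mapsto\gamma_{(x,v)}(\theta)$ from $[0,D]\times U_x\mathsf M$ to $\mathsf M$ is onto, and its Jacobian is bounded uniformly in $x$. Hence there is $c_0\in(0,1]$ with
$$P_h(x,\cdot)\ge c_0\nu,\qquad x\in\mathsf M,\ h\in[2D,4D]. \tag{4}$$

3. **Short steps.** For $u\in[r_0/2,r_0]$ the kernel $P_u$ has a density bounded by $C\,\mathrm{dist}(x,y)^{1-d}$. This function is bounded in $L^{1+1/d}(\nu)$ in either variable, so Young's inequality gives
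$$\|P_uf\|_{q_2}\le C\|f\|_{q_1}\qquad\text{whenever }\ \frac1{q_1}-\frac1{q_2}=\frac1{d+1}. \tag{5}$$
Put $q:=2+2/d$ and let $q'$ be its conjugate exponent. Every $u\ge r_0/2$ is an integer multiple of a number in $[r_0/2,r_0]$. Thus (3) and (5) yield
$$\|A_uf\|_{L^2(\mu)}\le C\|f\|_{q'},\qquad u\ge r_0/2. \tag{6}$$

## 3 Main results

Let $p:\mathsf M\to[0,\infty)$ be bounded and lower semicontinuous, with $\mathsf W:=\{p>0\}\ne\emptyset$. Set
$$Z:=\int p\,d\nu,\qquad \pi_p:=\frac pZ\,\nu,\qquad a:=\frac{c_0Z}{2\|p\|_\infty}\in\Big(0,\frac12\Big].$$
The sampler has hyperparameters $m\in\mathbb N$ and $w>0$. A transition of $K=K_w$ from $x\in\mathsf W$ has three stages.

1. **Slice.** Draw $t\sim\mathrm{Unif}(0,p(x))$ and $v\sim\sigma^{(x)}$. The set $\mathsf S:=\{\theta\in\mathbb R: p(\gamma_{(x,v)}(\theta))>t\}$ is open and contains $0$.
2. **Stepping-out.** Draw $\Xi\sim\mathrm{Unif}(0,mw)$. Delete from $\mathbb R$ all points of $-\Xi+mw\mathbb Z$, and those points of $-\Xi+w\mathbb Z$ that lie outside $\mathsf S$. The *window* $\mathsf I$ is the remaining component that contains $0$.
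3. **Shrinkage.** Glue the ends of $\mathsf I$ to form a circle. The *bracket* is the component of $0$ in this circle after all rejected proposals have been removed. Draw proposals uniformly from the current bracket, rejecting those outside $\mathsf S$. Move to $\gamma_{(x,v)}(\Theta)$, where $\Theta$ is the first proposal in $\mathsf S$.

This is the kernel of Hasenpflug (2025). In the notation of Appendix A there, $\Xi=\Upsilon+(J-1)w$. The value $m=\infty$ is not admissible under Assumption 1 there, since by Poincaré recurrence almost every geodesic starting in $\mathsf W$ returns to it at arbitrarily late times.

**Theorem 1.** *Fix $\mathsf M$, $p$ and $m$ as above, and set*
$$\Lambda(w):=\begin{cases}1,&\text{if }\mathsf M\text{ is homogeneous},\\ \log\log w,&\text{if }d=2\text{ and }\mathsf M\text{ is not homogeneous},\\ w,&\text{otherwise.}\end{cases}$$
*There are $C<\infty$ and $\varrho<1$ such that for all $w\ge\max\{2D,16\}$ and all $n\in\mathbb N$*
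$$\sup_{x\in\mathsf W}d_{\rm tv}\big(K_w^n(x,\cdot),\pi_p\big)\le C\Lambda(w)\varrho^n.$$

*Proof.* **Step 1: entropy decays at a rate independent of $w$.** Suppose a Markov kernel $\tilde K$ on $\mathsf W$ satisfies $\|\tilde Kf\|_s\le C\|f\|_2$ for some $s\in[2,\infty)$. For bounded $\psi$, Jensen's inequality and (2) give
$$\int\tilde K\psi\,d\eta\le\frac2s\int\log\big[(\tilde Ke^{\psi/2})^s\big]\,d\eta\le\frac2sH(\eta)+2\log C+\log\int_{\mathsf W}e^\psi d\nu.$$
Hence $H(\eta\tilde K)\le\frac2sH(\eta)+2\log C$.

By Lemma 10 we can write $K=aR+(1-a)R'$ with Markov kernels $R$ and $R'\le2K$. By the same lemma, the preceding bound applies to $R$ with $s=q$ and to $R'$ with $s=2$. Convexity yields $H(\eta K)\le\alpha H(\eta)+C$, where $\alpha:=1-a/(d+1)$. So there is a constant $C_1$ with
$$H(\eta K^n)\le\alpha^nH(\eta)+C_1,\qquad n\ge0. \tag{7}$$

**Step 2: initial laws of bounded entropy.** Let $\mathcal H:=\{\eta:H(\eta)\le C_1+1\}$. Since $\pi_p$ is invariant and has finite entropy, (7) shows that $\pi_p\in\mathcal H$.

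The $\nu$-densities of the elements of $\mathcal H$ are uniformly integrable, and $\nu(0<p<t)\to0$ as $t\to0$. Hence every $\eta\in\mathcal H$ is within total variation distance $1/8$ of a probability measure whose $\pi_p$-density is at most $C$. Lemma 9 now provides $N$, independent of $w$, with $d_{\rm tv}(\eta K^N,\pi_p)\le1/4$ for all $\eta\in\mathcal H$.

For $\eta,\eta'\in\mathcal H$, the measures $\eta K^N$ and $\eta'K^N$ therefore have a common part of mass $1/2$. That is,
$$\eta K^N-\eta'K^N=\tfrac12(\zeta-\zeta')$$
with probability measures $\zeta\le2\eta K^N$ and $\zeta'\le2\eta'K^N$. These have entropy at most $C$. By (7), they are brought back into $\mathcal H$ by a fixed number of further steps. Iterating, and starting with $\eta'=\pi_p$, we obtain $\varrho_1<1$, independent of $w$, with
$$d_{\rm tv}(\eta K^n,\pi_p)\le C\varrho_1^n,\qquad\eta\in\mathcal H. \tag{8}$$

**Step 3: arbitrary starting points.** Take $n_0,c_2,C_2$ from Lemma 11. The minimum of the measures $K^{n_0}(x,\cdot)$ and $e^{C_2\Lambda(w)}\nu$ has mass
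$$\inf_{\mathsf A}\Big(K^{n_0}(x,\mathsf W\setminus\mathsf A)+e^{C_2\Lambda(w)}\nu(\mathsf A)\Big)\ge c_2.$$
Its normalisation $\eta_x$ satisfies $K^{n_0}(x,\cdot)\ge c_2\eta_x$ and $H(\eta_x)\le C\Lambda(w)$.

Split off this part every $n_0$ steps. Apart from a remainder of mass $(1-c_2)^{\lfloor n/n_0\rfloor}$, the measure $K^n(x,\cdot)$ is then a mixture of measures $\eta_yK^j$. By (7) and convexity, the normalised mixture has entropy at most $C_3\Lambda(w)$ for some constant $C_3$. If $\alpha^nC_3\Lambda(w)\le1$, it lies in $\mathcal H$ after $n$ more steps, and (8) applies. Therefore
$$d_{\rm tv}\big(K^{3n}(x,\cdot),\pi_p\big)\le(1-c_2)^{\lfloor n/n_0\rfloor}+C\varrho_1^n+\alpha^nC_3\Lambda(w).$$
This bound is trivial if $\alpha^nC_3\Lambda(w)>1$. The theorem follows, because the distance to $\pi_p$ does not increase with the number of steps. ∎

For the lower bound we use polar coordinates $(r,\phi)$ on $\mathbb S^2$ around the north pole $o$. Choose a smooth function $\beta\not\equiv0$ with $|\beta|<1$ that is supported in $(\pi/3,2\pi/3)$, is symmetric about $\pi/2$, and satisfies
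$$\int\beta(r)\,dr=\int\frac{\beta(r)}{\sin^2r}\,dr=0.$$
Consider the smooth metric
$$dr^2+\frac{d\phi^2}{Q(r,\phi)},\qquad Q(r,\phi):=\frac1{\sin^2r}+\beta(r)+\beta(r)^2\sin^6\phi. \tag{9}$$
It is round on the *caps* $\{r<\pi/3\}$ and $\{r>2\pi/3\}$. Scaling $\beta$ down makes it arbitrarily $C^\infty$-close to the round metric. The *angular momentum* of a unit speed geodesic is $y:=\dot\phi/Q$.

**Theorem 2.** *Equip $\mathbb S^2$ with the metric (9). Let $\mathsf W$ be the open disc of radius $\pi/8$ with centre $(r,\phi)=(\pi/8,\pi/2)$, and let $p=\mathbb 1_{\mathsf W}$. Then for every $m\in\mathbb N$*
$$\lim_{w\to\infty}\ \sup_{x\in\mathsf W}d_{\rm tv}\big(K_w^{n(w)}(x,\cdot),\pi_p\big)=1,\qquad n(w):=\Big\lfloor\tfrac14\log\log\log w\Big\rfloor.$$

*Proof.* Let $w$ be large and $n=n(w)$. Set $\delta_0:=(\log w)^{-1/40}$ and $\delta_{i+1}:=\delta_i^{1/24}$. Since $24^n\le(\log\log w)^{4/5}$, we have $\log(1/\delta_n)\ge(\log\log w)^{1/5}/40$. In particular $n\delta_n\to0$.

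**One transition.** Let $i<n$ and $x\in\mathsf W\cap B_{\delta_i}(o)$. Every direction $v$ at $x$ has angular momentum $|y|\le\delta_i$. We claim that if $|y|\ge\delta_0^3$, then conditionally on $v$ and $\mathsf I$
$$\mathbb P\big(\gamma_{(x,v)}(\Theta)\notin B_{\delta_{i+1}}(o)\big)\le C\delta_{i+1}. \tag{10}$$

Let $\mathsf S'$ be the set of $\theta\in\mathsf S$ with $\gamma_{(x,v)}(\theta)\notin B_{\delta_{i+1}}(o)$. Lemma 13 partitions $\mathbb R$ into blocks of length at most $C\delta_0^{-9}\le L:=(\log w)^{1/4}$. A bracket $\mathsf B$ consists of at most two intervals. So it contains at least $|\mathsf B|/L-4$ whole blocks and meets at most four others. Call $\mathsf B$ *long* if $|\mathsf B|\ge\sqrt w$. For long brackets Lemma 13 gives
$$\frac{|\mathsf S\cap\mathsf B|}{|\mathsf B|}\ge\frac1{2L},\qquad \frac{|\mathsf S'\cap\mathsf B|}{|\mathsf S\cap\mathsf B|}\le C\delta_{i+1}+\frac{8L^2}{\sqrt w}\le C\delta_{i+1}.$$
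The second estimate bounds the probability that $\Theta$ is drawn from a long bracket and lies in $\mathsf S'$. By the first, the probability that the first $k:=\lceil L^2\rceil$ proposals all come from long brackets and are all rejected is at most $e^{-L/2}$.

It remains to control the lengths of the first $k$ brackets. Continue the procedure as if every proposal were rejected. Let $\Delta_j$ be the distance from $0$ to the end of the bracket after $j$ proposals, measured along the circle in the positive direction, with $\Delta_0:=|\mathsf I|\ge w$. Each proposal either leaves this distance unchanged or multiplies it by a conditionally uniform factor in $(0,1)$. Thus $\mathbb E\log(\Delta_0/\Delta_k)\le k$, and Markov's inequality gives $\mathbb P(\Delta_k<\sqrt w)\le2k/\log w$. Since $e^{-L/2}+2k/\log w\le C\delta_0$, this proves (10).

**The chain.** Start the chain $(X_i)$ from $\pi_p$ conditioned on $B_{\delta_0}(o)$. As $o$ lies on the boundary of the disc, $\pi_p(B_\delta(o))\asymp\delta^2$ for small $\delta$. By invariance, the law of every $X_i$ is at most $C\delta_0^{-2}\pi_p$.

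Under the Liouville measure of the round sphere, $y$ is a coordinate of the uniformly distributed unit vector $x\times v$, so it is uniform on $[-1,1]$. Our metric is round on $\mathsf W$. Hence in each transition the event $|y|<\delta_0^3$ has probability at most $C\delta_0$. Together with (10), this gives
$$\mathbb P\big(X_n\notin B_{\delta_n}(o)\big)\le Cn\delta_n\to0.$$
On the other hand $\pi_p(B_{\delta_n}(o))\to0$. The law of $X_n$ is a mixture of the measures $K^n(x,\cdot)$, so the theorem follows. ∎

The two theorems determine the worst case in dimension two.

**Corollary 3.** *On every compact connected surface without boundary, for every $p$ and $m$ as above, $t_{\rm mix}(w)=O(\log\log\log w)$ as $w\to\infty$. In the setting of Theorem 2, $t_{\rm mix}(w)\asymp\log\log\log w$ for large $w$.*

**Remark 4 (Constants).** Unlike the constants of Hasenpflug (2025), those in Theorem 1 are not explicit. The improvement concerns the dependence on $w$. By Theorem 2, the prefactor $\log\log w$ is optimal up to a power, among bounds whose rate does not depend on $w$.

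**Remark 5 (Target distribution).** The density in Theorem 2 vanishes on part of the surface. If $d=2$ and $\inf_{\mathsf M}p>0$, then Theorem 1 holds with $\Lambda=1$. Indeed, $K\ge cP_w$ by (12) below. The argument for surfaces in Lemma 11, applied to $P_w$ in place of $R$, has weights with bounded sum and gives $P_w^2(x,\mathsf A)\le C\sqrt{\nu(\mathsf A)}$.

**Remark 6 (Dimension).** For $d\ge3$, multiply the surface and the disc of Theorem 2 by a flat torus of dimension $d-2$. The surface component of the chain moves by $K_{\lambda w}$, where $\lambda$ is the length of the surface component of the direction. We have $\mathbb P(\lambda<w^{-1/2})\le C/w$. The proof of Theorem 2 uses only a lower bound on $|\mathsf I|$, so it applies with $\sqrt w$ in place of $w$. The worst case in dimension $d\ge3$ thus lies between $\log\log\log w$ and $\log w$. We leave its exact order open.

**Example 7 (Stiefel and Grassmann manifolds).** Round spheres, Grassmann manifolds, and connected Stiefel manifolds with the Euclidean or the canonical metric are homogeneous. On them $t_{\rm mix}(w)$ stays bounded as $w\to\infty$, for every target considered here. This includes the disc of Theorem 2 in the round sphere. An arbitrarily small change of the metric, made away from the support of the target, therefore destroys this boundedness.

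## Appendix

## A Stepping-out and shrinkage as a random partition

We run shrinkage from all starting points at once. Take a Poisson process of unit intensity on $\mathbb R\times(0,\infty)$, and regard the second coordinate as the time at which a point arrives.

Fix a bounded open interval $\mathsf I$, glued to a circle, and an open set $\mathsf S$. The bracket of $\theta\in\mathsf S\cap\mathsf I$ is its component in the circle after removal of the points that have arrived so far. The next point to arrive in the bracket is uniform on it, so these points serve as the proposals. Stop when a proposal lies in $\mathsf S$. The *cell* $\mathsf C(\theta)$ is the intersection of $\mathsf S$ with the bracket from which this last proposal was drawn.

**Lemma 8.**

1. *The cells form a countable partition of $\mathsf S\cap\mathsf I$ into open sets. Given $\mathsf C(\theta)$, the output of shrinkage started at $\theta$ is uniform on $\mathsf C(\theta)$.*
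2. *For fixed $\mathsf I$ and fixed Poisson points, replacing $\mathsf S$ by an open subset containing $\theta$ can only decrease $\mathsf C(\theta)$.*
3. *For an interval $\mathsf J\subseteq\mathsf I$, the set $\mathsf S\cap\mathsf J$ lies in a single cell with probability at least $|\mathsf S\cap\mathsf J|/|\mathsf J|$.*

*Proof.* Until the procedure stops, the bracket contains the component of $\theta$ in $\mathsf S\cap\mathsf I$. Almost surely every open interval is eventually hit, so the procedure stops for all $\theta$ and $\mathsf S$. All points of $\mathsf C(\theta)$ share their brackets with $\theta$ up to that time, and hence have the same cell. A proposal conditioned to lie in $\mathsf S$ is uniform on the part of the bracket in $\mathsf S$. This proves the first claim.

The brackets do not depend on $\mathsf S$, and a smaller $\mathsf S$ can only delay stopping. This proves the second claim.

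Finally, all points of $\mathsf J$ share their bracket until the first arrival in $\mathsf J$. If this arrival lies in $\mathsf S$, the procedure stops then at the latest. ∎

In the rest of Appendices A and B, let $w\ge\max\{2D,16\}$. Choose $h\in[2D,4D]$ with $w/h\in\mathbb N$. Given $z\in U\mathsf M$, we write $f_{\mathsf B}$ for the mean of $f\circ\gamma_z$ over $\mathsf B\subseteq\mathbb R$.

Reversibility and positivity in the next lemma are known, see Durmus et al. (2023) and Hasenpflug (2025, Appendix A). We need the uniform bound on the gap.

**Lemma 9.** *The operator $K$ on $L^2(\pi_p)$ is self-adjoint and positive semi-definite, with spectral gap at least $2a$.*

*Proof.* Substitute $z=\Phi_{-\Xi}(x,v)$, which preserves $\mu$. The grid becomes $w\mathbb Z$, and the current state is $\gamma_z(\Xi)$ with $\Xi$ uniform on $(0,mw)$. The windows partition $(0,mw)$ up to finitely many points. By Lemma 8,
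$$\langle f,Kg\rangle_{\pi_p}=\frac1{Zmw}\int_0^\infty\!\!\int\mathbb E\sum_{\mathsf C}|\mathsf C|\,f_{\mathsf C}\,g_{\mathsf C}\ \mu(dz)\,dt, \tag{11}$$
where the sum runs over the cells of all these windows. This form is symmetric and positive semi-definite.

Put $\mathcal V(\mathsf B):=\int_{\mathsf B}(f\circ\gamma_z-f_{\mathsf B})^2d\theta$. Then $\langle f,f-Kf\rangle_{\pi_p}$ equals the right side of (11) with summands $\mathcal V(\mathsf C)$. The set function $\mathcal V$ is nonnegative and superadditive on disjoint sets. Let $\mathsf J$ run over the $mw/h$ intervals of the grid $h\mathbb Z$ in $(0,mw)$. Each lies in one window, so Lemma 8(3) gives
$$\mathbb E\sum_{\mathsf C}\mathcal V(\mathsf C)\ge\sum_{\mathsf J}\frac{|\mathsf S\cap\mathsf J|}h\,\mathcal V(\mathsf S\cap\mathsf J)=\frac1{2h}\sum_{\mathsf J}\iint_{(\mathsf S\cap\mathsf J)^2}\big(f(\gamma_z(\theta))-f(\gamma_z(\theta'))\big)^2d\theta\,d\theta'.$$
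Integrating over $t$ and $z$, we obtain
$$\langle f,f-Kf\rangle_{\pi_p}\ge\frac1{2Z}\iint\big(p(x)\wedge p(y)\big)\big(f(x)-f(y)\big)^2P_h(x,dy)\,\nu(dx).$$
By (4) and $p(x)\wedge p(y)\ge p(x)p(y)/\|p\|_\infty$, this is at least $2a\operatorname{Var}_{\pi_p}(f)$. ∎

**Lemma 10.** *There is a Markov kernel $R$ on $\mathsf W$ with $K\ge aR$ and the following properties.*

1. *$\|Kf\|_2+\|Rf\|_q\le C\|f\|_2$ for all $f\in L^2(\nu)$.*
2. *$R(x,\cdot)$ is the law of $\gamma_{(x,V)}(\Theta)$, where the law of $V$ is at most $\sigma^{(x)}/a$ and the law of $(V,\Theta)$ is at most*
$$C\,\sigma^{(x)}(dv)\,\frac{\mathbb 1_{\{|\theta|\le mw\}}}{1+|\theta|}\,d\theta.$$

*Proof.* In a transition from $x$, let $\mathsf J\subseteq\mathsf I$ be the interval of the grid $-\Xi+h\mathbb Z$ that contains $0$. Consider the event
$$G:=\big\{|\mathsf S\cap\mathsf J|\ge ah\ \text{ and }\ \mathsf S\cap\mathsf J\subseteq\mathsf C(0)\big\}.$$
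By (4),
$$\mathbb E\,\frac{|\mathsf S\cap\mathsf J|}h=\int\frac{p(x)\wedge p(y)}{p(x)}\,P_h(x,dy)\ge2a.$$
So Lemma 8(3) gives $\mathbb P(G)\ge a$. Let $R(x,\cdot)$ be the law of the next state given $G$. Then $K\ge aR$. As $G$ is determined by $t,v,\Xi$ and $\mathsf C(0)$, the output is still conditionally uniform on $\mathsf C(0)$.

*First claim.* Let $f\ge0$. Fix $z$, a bounded open interval $\mathsf I'$ and the Poisson points. Let $\mathsf C_t(\theta)$ be the cells of $\mathsf S_t:=\{p\circ\gamma_z>t\}$ in $\mathsf I'$, and put
$$f^*_{z,\mathsf I'}(\theta):=\sup_{0<t<p(\gamma_z(\theta))}f_{\mathsf C_t(\theta)},\qquad\sup\emptyset:=0.$$
Rational $t$ suffice in this supremum, because $\mathsf C_{t'}(\theta)\uparrow\mathsf C_t(\theta)$ as $t'\downarrow t$.

Let $\mathcal F_t$ be the $\sigma$-algebra on $\mathsf I'$ generated by the cells at level $t$ and the Borel subsets of $\mathsf I'\setminus\mathsf S_t$. By Lemma 8(2), it increases with $t$. On $\mathsf S_t$, the cell means are the conditional expectation of $f\circ\gamma_z$ given $\mathcal F_t$. Doob's inequality therefore gives
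$$\int_{\mathsf I'}(f^*_{z,\mathsf I'})^2\,d\theta\le4\int_{\mathsf I'}(f\circ\gamma_z)^2\,d\theta.$$

Let $f_z^{**}(\theta)$ be the maximum of $f^*_{z,\mathsf I'}(\theta)$ over all $\mathsf I'\ni\theta$ that have endpoints in $-\Xi+w\mathbb Z$ and length at most $mw$. Put $F(z):=\mathbb Ef_z^{**}(0)$. The grid and the Poisson process are stationary, so $\mathbb Ef_z^{**}(\theta)=F(\Phi_\theta z)$. Bound the squared maximum by the sum of squares and use the invariance of $\mu$. This yields
$$\int F^2d\mu\le\sum_{j=1}^m\frac1w\int\mathbb E\int_0^{jw}f^*_{z,(0,jw)}(\theta)^2\,d\theta\,\mu(dz)\le4m^2\|f\|_2^2.$$
Since $Kf(x)\le\int F(x,v)\,\sigma^{(x)}(dv)$, the bound for $K$ follows.

On $G$, every $\theta\in\mathsf S\cap\mathsf J$ has the same cell as $0$. Hence $f_{\mathsf C(0)}\le(ah)^{-1}\int_{-h}^hf^{**}_{(x,v)}(\theta)\,d\theta$, and so
$$Rf(x)\le\frac1{a^2h}\int\!\!\int_{-h}^hF(\Phi_\theta(x,v))\,d\theta\,\sigma^{(x)}(dv).$$
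For $g\ge0$, the invariance of $\mu$, the Cauchy–Schwarz inequality and (6) now give
$$\langle g,Rf\rangle\le\frac2{a^2}\|F\|_{L^2(\mu)}\|A_{2h}g\|_{L^2(\mu)}\le C\|f\|_2\|g\|_{q'}.$$

*Second claim.* The bound for $V$ follows from $\mathbb P(G)\ge a$. Now condition on $t$ and $v$. On $G$ we have $|\mathsf C(0)|\ge ah$, so the law of $\Theta$ restricted to $G$ has density at most $1/(ah)$.

A point arriving at $\theta\in\mathsf I$ at time $\tau$ is a proposal only if one of the two arcs from $0$ to $\theta$ is still empty. Given $\mathsf I$, the density of $\Theta$ is thus at most
$$\int_0^\infty\big(e^{-\tau|\theta|}+e^{-\tau(|\mathsf I|-|\theta|)}\big)\,d\tau=\frac1{|\theta|}+\frac1{|\mathsf I|-|\theta|}.$$
If $|\mathsf I|=jw$ and $0,\theta\in\mathsf I$, then the left end of $\mathsf I$ is a grid point in a prescribed interval of length $jw-|\theta|$. This has probability at most $(jw-|\theta|)/w$. Summing over $j\le m$ bounds the density by $1/|\theta|+m/w\le(1+m^2)/|\theta|$ on $[-mw,mw]$. Combine the two bounds and divide by $\mathbb P(G)$. ∎

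## B Leaving sets of small volume

**Lemma 11.** *There are $n_0\in\mathbb N$, $c_2\in(0,1)$ and $C_2<\infty$, independent of $w$, such that*
$$K^{n_0}(x,\mathsf W\setminus\mathsf A)\ge c_2\qquad\text{whenever }x\in\mathsf W\text{ and }\nu(\mathsf A)\le e^{-C_2\Lambda(w)}.$$

*Proof.* **Surfaces.** Take two steps of $R$. Let $\gamma$ be the first geodesic, let $\gamma(s)$ be the intermediate state, and let $\chi$ be the angle between $\dot\gamma(s)$ and the second direction $v'$. By Lemma 10(2), $\mathbb P(|\sin\chi|\le\varepsilon)\le C\varepsilon$.

Fix $\gamma$ and restrict each of $s$ and $\theta$ to an interval of length $r_0$. On $\{\sin\chi\ne0\}$, the map
$$(s,v',\theta)\mapsto\Phi_\theta(\gamma(s),v')$$
is injective, since two transversal geodesic segments of length $r_0$ meet at most once. By Santaló's formula it pulls $\mu$ back to a constant multiple of $|\sin\chi|\,ds\,\sigma^{(\gamma(s))}(dv')\,d\theta$. So the triples with $|\sin\chi|>\varepsilon$ whose endpoint lies in $\mathsf A$ have measure at most $C\nu(\mathsf A)/\varepsilon$.

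Sum over the pairs of intervals, with the weights $(1+|s|)^{-1}(1+|\theta|)^{-1}$ from Lemma 10(2). This gives
$$R^2(x,\mathsf A)\le C\varepsilon+C(\log w)^2\nu(\mathsf A)/\varepsilon.$$
Optimising in $\varepsilon$, we get $R^2(x,\mathsf A)\le C\sqrt{\nu(\mathsf A)}\,\log w$. This is at most $1/2$ if $\nu(\mathsf A)\le(\log w)^{-C_2}$ with $C_2$ large. As $K^2\ge a^2R^2$, the claim holds with $n_0=2$.

**Homogeneous spaces.** The first proposal is uniform on $\mathsf I$, which has length at most $mw$ and contains the grid interval of length $w$ around $0$. Hence, on any $\mathsf M$,
$$K(x,dy)\ge\frac{p(y)}{m\|p\|_\infty}\,P_w(x,dy). \tag{12}$$
Choose a ball $\mathsf B=B_{2r}(x_0)$ on which $p>\|p\|_\infty/2$. We show that for all $x\in\mathsf M$
$$P_w(x,\mathsf B)\ge c,\qquad P_w^{d+1}(x,\mathsf A)\le C\sqrt{\nu(\mathsf A)}. \tag{13}$$
Then the $P_w$-chain makes its first $d+1$ steps into $\mathsf B$ and ends outside $\mathsf A$ with probability at least $c^{d+1}-C\sqrt{\nu(\mathsf A)}$. By (12), this proves the claim with $n_0=d+1$.

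For the first bound in (13), consider the isometries that move every point by less than $r$. They form a conjugation invariant neighbourhood of the identity. By transitivity there is $r'>0$, independent of $x$, such that each $x'\in B_{r'}(x)$ is the image of $x$ under one of them. As $P_w$ commutes with isometries, $P_w(x',B_r(x_0))\le P_w(x,\mathsf B)$. Let $f$ and $g$ be the indicators of $B_{r'}(x)$ and $B_r(x_0)$. By (3), Jensen's inequality and (4),
$$P_w(x,\mathsf B)\ge\langle f,P_wg\rangle\ge\Big(\int A_wf\wedge A_wg\,d\mu\Big)^2\ge\Big(\int A_hf\wedge A_hg\,d\mu\Big)^2\ge\langle f,P_hg\rangle^2\ge c.$$

For the second bound, choose $u\in[r_0/2,r_0]$ with $w/u\in\mathbb N$. By (5), $P_u^{d+1}$ maps $L^1$ boundedly to $L^\infty$, so its Hilbert–Schmidt norm is at most $C$. Since $0\le P_w\le P_u$, the min-max principle gives the same bound for $P_w^{d+1}$. Hence for some $x$ the measure $P_w^{d+1}(x,\cdot)$ has a density of $L^2$-norm at most $C$. By homogeneity this holds for every $x$, and (13) follows.

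**General manifolds.** Fix $x$ and consider the map $\Gamma(v,\theta):=\gamma_{(x,v)}(\theta)$ on $U_x\mathsf M\times[-mw,mw]$. Up to sign and a constant factor, its Jacobian is $\mathcal J:=\det Y(\theta)$. Here $Y$ is the $(d-1)\times(d-1)$ matrix of normal Jacobi fields in a parallel frame, with $Y(0)=0$ and $Y'(0)=\mathrm{Id}$. By Gronwall's inequality, the first two derivatives of $\Gamma$ and the first $d$ derivatives of $\mathcal J$ in $\theta$ are at most $e^{Cw}$. Likewise, the stacked matrix $(Y;Y')$ has singular values at least $e^{-Cw}$.

Consider any matrix solution of the Jacobi equation for which $Y^\top Y'$ is symmetric and $(Y;Y')$ has full rank. Then $Y'(\theta)$ maps $\ker Y(\theta)$ bijectively onto $(\operatorname{im}Y(\theta))^\perp$. So $\det Y$ vanishes at $\theta$ to order exactly $\dim\ker Y(\theta)\le d-1$. By compactness, $\max_{0\le j<d}|\partial_\theta^j\det Y(\theta)|\ge c$ whenever the columns of $(Y;Y')$ are orthonormal at $\theta$. Orthonormalising our solution at $\theta$, by a constant matrix acting on the right, gives
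$$\max_{0\le j<d}|\partial_\theta^j\mathcal J(v,\theta)|\ge e^{-Cw}.$$

For each $v$ we can thus split $[-mw,mw]$ into at most $e^{Cw}$ intervals, on each of which one of these derivatives stays above $e^{-Cw}$ in modulus. We use the sublevel set estimate (see Carbery et al., 1999): if $|f^{(j)}|\ge\lambda$ on an interval and $j\ge1$, then $\{|f|\le\varepsilon\}$ has measure at most $C_j(\varepsilon/\lambda)^{1/j}$ there. It shows that $\{|\mathcal J|\le\varepsilon\}$ has measure at most $e^{Cw}\varepsilon^{1/(d-1)}$ for $\varepsilon\le1$.

Around a point with $|\mathcal J|>\varepsilon$, the derivative bounds make $\Gamma$ injective on a ball of radius $\varepsilon e^{-Cw}$. At most $e^{Cw}\varepsilon^{-d}$ such balls cover $\{|\mathcal J|>\varepsilon\}$. A change of variables on each ball and Lemma 10(2) yield
$$R(x,\mathsf A)\le e^{Cw}\big(\varepsilon^{1/(d-1)}+\varepsilon^{-d-1}\nu(\mathsf A)\big).$$
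Take $\varepsilon=e^{-C'w}$ with $C'$ large, and then $C_2$ large. The right side is then at most $1/2$, which proves the claim with $n_0=1$. ∎

## C Geodesics of the perturbed sphere

We use the metric (9) and write $Q_0:=\sin^{-2}r$, $b:=\int\beta^2dr>0$ and $s:=|\sin\phi|$. A geodesic with small angular momentum crosses the band between the caps with $r$ monotone. For a southward crossing the geodesic equations read
$$\frac{d\phi}{dr}=\frac{yQ}{\sqrt{1-y^2Q}},\qquad\frac{dy}{dr}=-\frac{y^2\,\partial_\phi Q}{2\sqrt{1-y^2Q}}. \tag{14}$$
This is a Hamiltonian system with time $r$. A passage through a cap preserves $y$. Comparison with half a great circle shows that it adds $\pi-\kappa(y)$ to $\phi$, where
$$\kappa(y):=\int_{\pi/3}^{2\pi/3}\frac{yQ_0}{\sqrt{1-y^2Q_0}}\,dr.$$

Record $(\phi\bmod\pi,\,y)$ whenever the geodesic leaves a cap. The metric is invariant under $r\mapsto\pi-r$ and under $\phi\mapsto\phi+\pi$. Consecutive records are therefore related by a single map $T(\phi,y)=(\phi',y')$. It is smooth and area-preserving near the circle $\{y=0\}$, which it fixes pointwise. We lift $\phi$ so that $\phi'-\phi=O(y)$.

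Let $y>0$ be small. During a crossing, $\phi$ changes by $O(y)$. Hence $\sin^6\phi$ changes by $O(y(s+y)^5)$, and $y$ changes by $O(y^2(s+y)^5)$. Expand the first equation of (14) as $yQ+\frac12y^3Q^2+O(y^5)$, integrate, and subtract $\kappa(y)$. Since $\int\beta=\int\beta Q_0=0$, we obtain
$$\phi'-\phi=b\,y\,s^6+\tfrac b2\,y^3+O(y^2s^5+y^4)\asymp y(s^6+y^2). \tag{15}$$
The last relation uses $ys^5\le y^{2/3}(s^6+y^2)$.

We need the **small twist theorem** (Moser, 1962, Theorem 3). There are $l\in\mathbb N$ and $\varepsilon_*>0$ with the following property. Let $0<\varepsilon\le1$, and let
$$(\vartheta,\xi)\mapsto\big(\vartheta+\varepsilon\xi+\varepsilon f(\vartheta,\xi),\ \xi+\varepsilon g(\vartheta,\xi)\big)$$
be a smooth embedding of $(\mathbb R/\mathbb Z)\times[1,2]$ into the cylinder, with $\|f\|_{C^l}+\|g\|_{C^l}\le\varepsilon_*$. If every closed graph over $\vartheta$ meets its image, then some closed graph over $\vartheta$ is invariant.

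**Lemma 12.** *If $y_0>0$ is small enough, then $(\phi_i,y_i):=T^i(\phi_0,y_0)$ is defined for all $i\in\mathbb Z$. With $s_i:=|\sin\phi_i|$ and $E:=y_0^2(s_0^6+y_0^2)$ we have, uniformly in $i$, $\phi_0$ and $y_0$,*
$$0<y_i\le CE^{1/4},\qquad\phi_{i+1}-\phi_i\asymp E^{1/2}s_i^3+E^{3/4}.$$

*Proof.* **Step 1: an approximate first integral.** We construct a smooth Hamiltonian $\Psi$, with Taylor series $\sum_{j\ge2}\psi_j(\phi)y^j$, whose time-one map agrees with $T$ to infinite order at $y=0$.

Suppose the time-one map $T_j$ of $\sum_{2\le i<j}\psi_iy^i$ satisfies
$$T_j^{-1}T(\phi,y)=\big(\phi+y^{j-1}u(\phi)+O(y^j),\ y+y^j\tilde u(\phi)+O(y^{j+1})\big).$$
This holds for $j=2$, where $T_2$ is the identity. Preservation of area forces $u'+j\tilde u=0$. Put $\psi_j:=u/j$. Adding $\psi_jy^j$ to the Hamiltonian changes its time-one map by $(y^{j-1}u+O(y^j),\,y^j\tilde u+O(y^{j+1}))$. This gives the hypothesis for $j+1$. Borel's lemma then provides $\Psi$.

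Let $X:=\partial_y\Psi\,\partial_\phi-\partial_\phi\Psi\,\partial_y$ be the Hamiltonian vector field. Its time-one map increases $\phi$ by
$$\partial_y\Psi+\tfrac12X\partial_y\Psi+\tfrac16X^2\partial_y\Psi+O(y^4).$$
Compare this with (15). The coefficients of $y$ and $y^2$ give $2\psi_2=bs^6$ and $3\psi_3+\psi_2\psi_2'=O(s^5)$. Thus $\psi_2$ and $\psi_3$ vanish at $\phi=0$ together with their first two derivatives. The coefficient of $y^3$ at $\phi=0$ then gives $4\psi_4(0)=b/2$. Consequently
$$\partial_y^2\Psi=bs^6+\tfrac32by^2+O(ys^5+y^2s+y^3).$$
The error is $O(y^{1/3}(s^6+y^2))$. For small $y>0$ we conclude that
$$\partial_y^2\Psi\asymp s^6+y^2,\qquad\partial_y\Psi\asymp y(s^6+y^2),\qquad\Psi\asymp y^2(s^6+y^2). \tag{16}$$

**Step 2: twist coordinates.** For small $e>0$, the set $\{\Psi=e,\ y>0\}$ is a graph over $\phi$. On it, (16) gives
$$y\le Ce^{1/4},\qquad\partial_y\Psi\asymp e^{1/2}s^3+e^{3/4}. \tag{17}$$
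The flow of $X$ on this graph has period $\tau(e)=\int_0^\pi(\partial_y\Psi)^{-1}d\phi$. By (16),
$$-\tau'(e)=\int_0^\pi\frac{\partial_y^2\Psi}{(\partial_y\Psi)^3}\,d\phi\asymp\frac{\tau(e)}e.$$
So the frequency $\omega:=1/\tau$ satisfies
$$ce^{3/4}\le\omega\le Ce^{1/2},\qquad\frac{d\log\omega}{d\log e}\asymp1. \tag{18}$$

Let $\vartheta\in\mathbb R/\mathbb Z$ be $\omega$ times the flow time from $\{\phi=0\}$. In the coordinates $(\vartheta,\omega)$, the time-one map of $X$ is $(\vartheta+\omega,\omega)$.

By (17) and (18), the quantities $\partial_y\Psi$, $\omega'(e)$ and $\partial_\phi\vartheta|_e=\omega/\partial_y\Psi$ are bounded below by powers of $\omega$. Implicit differentiation therefore bounds each derivative of the coordinate change, and of its inverse, by a power of $1/\omega$. Moreover $y\le C\omega^{1/3}$. Since $T$ agrees with the time-one map to infinite order in $y$, we obtain
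$$T(\vartheta,\omega)=(\vartheta+\omega,\omega)+O(\omega^N)$$
for every $N$, and the same bound holds for all derivatives of the remainder.

**Step 3: invariant curves.** Substitute $\omega=\varepsilon\xi$ with $\xi\in[1,2]$. For small $\varepsilon$, the map $T$ has the form required by the small twist theorem. Every closed graph meets its image, because $T$ preserves area and fixes $\{y=0\}$. Hence every annulus $\{\varepsilon\le\omega\le2\varepsilon\}$ with small $\varepsilon$ contains an invariant closed graph.

An orbit starting at frequency $\omega_0$ is enclosed between two such graphs, and so stays in $\{\omega_0/4\le\omega\le4\omega_0\}$ for all $i\in\mathbb Z$. By (18) and (16), $\Psi(\phi_i,y_i)\asymp E$. The claims now follow from (15)–(17). ∎

**Lemma 13.** *Let $\mathsf W$ be the disc of Theorem 2 and let $\delta>0$ be small enough. Let $\gamma$ be a unit speed geodesic starting in $\mathsf W$ with angular momentum $0<|y_0|\le\delta$. Put*
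$$\delta':=\delta^{1/24},\qquad\mathsf S:=\gamma^{-1}(\mathsf W),\qquad\mathsf S':=\gamma^{-1}\big(\mathsf W\setminus B_{\delta'}(o)\big).$$
*Then $\mathbb R$ can be partitioned into intervals $\mathsf A_k$, $k\in\mathbb Z$, called blocks, such that*
$$|\mathsf A_k|\le C|y_0|^{-3},\qquad|\mathsf S\cap\mathsf A_k|\ge1,\qquad|\mathsf S'\cap\mathsf A_k|\le C\delta'\,|\mathsf S\cap\mathsf A_k|.$$

*Proof.* Reversing time if necessary, assume $y_0>0$.

We first consider a single passage through the north cap, with record $(\phi,y)$. Gnomonic projection at $o$ is bi-Lipschitz on the cap. It maps the passage into a line at distance $O(y)$ from the origin, which makes the angle $\phi+O(y)$ with the first axis. It maps $\mathsf W$ to an ellipse tangent to that axis at the origin. This ellipse contains a disc $\{x_2>C|x|^2\}$ and is contained in a disc $\{x_2>c|x|^2\}$. Intersecting the line with these two discs shows:

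- (a) the passage meets $\mathsf W$ only within distance $C(s+\sqrt y)$ of $o$;
- (b) if $y/s^2$ is small enough, the passage spends time at least $cs$ in $\mathsf W$.

Let $(\phi_i,y_i)$ be the records of $\gamma$, taken at times $\theta_i$, and apply Lemma 12. We have $cy_0^4\le E\le C\delta^2$. Let $\mathsf A_k$ be the union of the intervals $(\theta_{i-1},\theta_i]$ with $\phi_i\in[k\pi,(k+1)\pi)$. Each of these has length $\asymp1$, and $\phi_i$ increases by at least $cE^{3/4}$ per step. Hence the $\mathsf A_k$ are intervals that partition $\mathbb R$, and $|\mathsf A_k|\le CE^{-3/4}\le Cy_0^{-3}$.

While $\phi_i-k\pi\in[0,2E^{1/12}]$, the steps are of order $E^{3/4}$. So at least $cE^{-2/3}$ consecutive records have $\phi_i-k\pi\in[E^{1/12},2E^{1/12}]$, and every second one belongs to the north cap. For these records $y_i/s_i^2\le CE^{1/12}$. By (b),
$$|\mathsf S\cap\mathsf A_k|\ge cE^{-2/3}E^{1/12}=cE^{-7/12}\ge1.$$

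Finally, $\sqrt{y_i}\le C\delta^{1/4}$ is much smaller than $\delta'$. By (a), only passages with $s_i\ge c\delta'$ contribute to $\mathsf S'$. Each of them is followed by a step of size at least $cE^{1/2}\delta'^3$. Therefore
$$|\mathsf S'\cap\mathsf A_k|\le CE^{-1/2}\delta'^{-3}\le CE^{1/12}\delta'^{-3}\,|\mathsf S\cap\mathsf A_k|\le C\delta'\,|\mathsf S\cap\mathsf A_k|,$$
where the last step uses $E^{1/12}\le C\delta^{1/6}=C\delta'^4$. ∎
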